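\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}

\title{Optimal Scaling of the Acceptance Rate in\\ Graph-accelerated Markov Chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-accelerated Markov chain Monte Carlo lets a sampler jump between neighborhoods of approximate posterior samples. When the log posterior is $L$-Lipschitz within distance $\delta$ of those samples, Duan and Bhattacharya bound the acceptance rate from below by a multiple of $\exp(-2L\delta)$. Under the scaling they recommend, this vanishes like $\exp(-c\sqrt p)$ in dimension $p$. We show that drawing the proposal uniformly from a truncated Voronoi cell reduces the exponent to $O\{1+(L\delta)^2/p\}$, so that the same scaling gives a dimension-free acceptance rate. The result holds for up to exponentially many samples in arbitrary position, and for any number of independent samples from a log-Lipschitz approximation. Each jump is exactly reversible and uses one posterior evaluation. For $m$ samples in arbitrary position, we determine the best possible exponent, up to absolute constants, for all $p$, $m$ and $L\delta$. We also give an explicit mixing bound that requires no log-concavity or isoperimetry of the posterior.
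\end{abstract}

\noindent{\it Keywords:} Brunn--Minkowski Inequality, Displacement Convexity, Mixture Transition Kernel, Thin Shell, Voronoi Cell.

\section{Introduction}

Approximate posterior samples indicate where a Markov chain ought to go, and many samplers use such information to propose long moves. Examples include darting between stored configurations (Andricioaei et al., 2001), jumps between estimated modes (Pompe et al., 2020), and proposals from a normalizing flow (Gabri\'e et al., 2022). Their common difficulty is that a long move is seldom accepted when the dimension $p$ is large.

Most guarantees for these methods rest on convexity or isoperimetry. Grenioux et al.\ (2023) and Chen and Biros (2026) bound the mixing time of an independence sampler when the target is strongly log-concave and the log importance weight has a small Lipschitz constant. Liu and Chewi (2026) assume a Cheeger inequality and small R\'enyi divergences between proposal and target. For multimodal targets, Koehler et al.\ (2025) start from exact samples and Lee and Santana-Gijzen (2025) from one point per mode, and both rely on fast mixing within the modes.

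Duan and Bhattacharya (2025), hereafter DB, assume much less about the posterior. They connect $m$ approximate samples by a graph, and mix a baseline kernel with jumps along that graph. Suppose that the log posterior is $L$-Lipschitz on the union $\mathcal B$ of the $\delta$-balls around the samples, and write $\Lambda=L\delta$. The proof of their Theorem 3 gives the lower bound
\begin{equation}\label{eq:db}
\frac{\mu_{\mathcal B}\,e^{-\kappa}}{c_4c_5}\exp(-2\Lambda)
\end{equation}
on the expected acceptance rate. (Our references to DB follow the arXiv version.) Here $\mu_{\mathcal B}$ is the posterior probability of $\mathcal B$. The constants $\kappa$, $c_4$ and $c_5$ bound, respectively, log-density differences between neighboring nodes, ratios of chord lengths, and neighborhood sizes. DB take $L=c_1p^\gamma$ and $\delta=c_2p^{-c_3}$. At their suggested values $\gamma=1/2$ and $c_3=0$, the bound decays like $\exp(-c\sqrt p)$.

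Our goal is to find the correct exponent. We replace $p^{\gamma-c_3}$ by $p^{2(\gamma-c_3)-1}$, which removes the decay whenever $\gamma-c_3\le1/2$. More generally, for $m$ samples in arbitrary position we show that the optimal exponent has order
\begin{equation}\label{eq:E}
\mathcal E=\min\Big\{\frac{\Lambda^2}{p_*},\ \Lambda,\ p\log\Big(2+\frac\Lambda p\Big)\Big\},
\end{equation}
where $p_*=p\,m^{-1/p}$. For independent samples, the guarantee holds with $p_*=p$ however large $m$ is.

The proposal is uniform on a Voronoi cell. Approximating a posterior by a constant on each such cell is an old idea (Sambridge, 1999). What we add is a reason for its accuracy in high dimension: under the posterior, the distance to the nearest sample is confined to a shell of width about $\delta/p_*$, and this limits the fluctuation of the log posterior within a cell. That a thin shell implies concentration is known for log-concave measures (Bobkov, 2007). Our posterior need not be log-concave, so we combine the midpoint argument for uniformly convex bodies (Gromov and Milman, 1987; Arias-de-Reyna et al., 1998) with the transport methods of McCann (1997) and Otto and Villani (2000).

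\section{Method}

Let $\pi(\theta)=\Pi(\theta\mid y)$ denote both the posterior distribution on $\R^p$ and its density, which can be evaluated up to a constant. Norms are Euclidean; a Mahalanobis norm is covered by a linear change of variables.

\subsection{Graph Jump between Voronoi Cells}

Let $\beta^1,\dots,\beta^m$ be distinct approximate samples, called nodes. Write $\mathbb N(\theta)$ for the index of the node nearest to $\theta$, with ties going to the smallest index, and $\Delta(\theta)$ for the distance to that node. Given $\delta>0$ and a closed set $\mathcal S$, define
\[
\mathcal B=\{\theta\in\mathcal S:\Delta(\theta)\le\delta\},\qquad
C_j=\{\theta\in\mathcal B:\mathbb N(\theta)=j\},
\]
and put $v_j=\vol(C_j)$, $\mu_j=\pi(C_j)$ and $\mu_{\mathcal B}=\sum_j\mu_j$. Cells of volume zero are ignored. Let $P$ be a transition matrix on the remaining nodes. DB take $P_{j,\cdot}$ uniform on the graph ball $B(j;r)$.

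The sampler has kernel $\mathcal R=w\mathcal Q+(1-w)\mathcal K$, where $w\in(0,1)$ and $\mathcal K$ is any $\pi$-invariant baseline kernel. The graph jump $\mathcal Q$ stays put outside the cells. From $\theta^t\in C_j$ it proceeds as follows.
\begin{enumerate}
\item (Walk) Draw a node $i$ with probability $P_{j,i}$.
\item (Relaxation) Draw $\theta^*$ uniformly from $C_i$.
\item (Adjustment) Move to $\theta^*$ with probability
\begin{equation}\label{eq:mh}
\min\Big\{1,\frac{\pi(\theta^*)\,v_iP_{i,j}}{\pi(\theta^t)\,v_jP_{j,i}}\Big\}.
\end{equation}
\end{enumerate}

\begin{theorem}\label{thm:rev}
For every $P$, the kernel $\mathcal Q$ is reversible with respect to $\pi$.
\end{theorem}

\subsection{Choice of Walk on the Graph}

Let $E$ be a symmetric set of ordered pairs of nodes. Write $\alpha(E)$ for the probability, when $\theta^t\sim\pi$, that $\mathcal Q$ proposes and accepts a jump with $(j,i)\in E$. Taking all pairs gives the expected acceptance rate, denoted by $\alpha$. Smaller sets $E$ let us count only jumps between distinct nodes, or only long jumps. The benchmark is
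\[
\alpha_0(E)=\sum_{(j,i)\in E}\min(\mu_jP_{j,i},\ \mu_iP_{i,j}),
\]
which no reversible kernel that selects its destination cell by $P$ can exceed.

Consider the walk of DB, with $2\le|B(j;r)|\le c_5$. Over all pairs, $\alpha_0\ge\mu_{\mathcal B}/c_5$, because $j\in B(j;r)$. If the masses $\mu_j$ of neighboring cells agree within a factor $e^\kappa$, then $\alpha_0\ge\mu_{\mathcal B}e^{-\kappa}/c_5$ over pairs of distinct nodes.

\begin{remark}
For jumps between distinct nodes, it is the masses that should be matched, rather than the values $\pi(\beta^j)$. Take two disjoint balls with unnormalized log densities $L\|\theta-\beta^1\|$ and $-L\|\theta-\beta^2\|$. The node values agree, but the masses differ by a factor of at least $e^{\Lambda/2}$. At stationarity, every invariant kernel changes ball with probability at most $2e^{-\Lambda/2}$.
\end{remark}

The masses need not be known. Before running the chain, draw one uniform point $Y_j$ from each cell, independently, and set
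\begin{equation}\label{eq:pilot}
P_{j,i}=v_i\pi(Y_i)/\hat Z,\qquad \hat Z=\sum_kv_k\pi(Y_k).
\end{equation}
We call this the \emph{pilot walk}. It costs $m$ posterior evaluations, as does the graph of DB. It can also be run exactly without computing any volume, by a device from Karp et al.\ (1989). Draw $i$ with probability proportional to $\pi(Y_i)$, draw $\theta^*$ uniformly from the $\delta$-ball around $\beta^i$, and repeat both draws until $\theta^*\in C_i$. The ratio in \eqref{eq:mh} is then $\pi(\theta^*)\pi(Y_j)/\{\pi(\theta^t)\pi(Y_i)\}$.

\subsection{Choice of Relaxation Distribution}

DB draw $\theta^*$ uniformly from a segment through $\beta^i$ parallel to $\theta^t-\beta^j$. We depart from this choice for a reason. It has no Lebesgue density, and its acceptance ratio needs the polar Jacobian $(\|\theta^*-\beta^i\|/\|\theta^t-\beta^j\|)^{p-1}$, which is absent from their equation (4).

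To see the effect, take one node, truncate the segment at radius $1$, and let $\pi$ be uniform on the unit ball around the node. Without the Jacobian, every proposal is accepted and the new radius is uniform on $(0,1)$, so $\pi$ is not invariant when $p\ge2$. With the Jacobian, the acceptance rate is
\[
\int_0^1\!\!\int_0^1p\min(x,x')^{p-1}\,dx\,dx'=\frac2{p+1}.
\]
Thus the corrected segment proposal is not dimension-free even for a flat posterior.

\section{Theoretical Results}

We keep the two assumptions of DB, with $\mathcal S$ in the role of their set $\tilde B_2$.
\begin{itemize}
\item[(A1)] The function $\log\pi$ is $L$-Lipschitz on $\mathcal S$.
\item[(A2)] $\mu_{\mathcal B}>0$. In asymptotic statements, $\mu_{\mathcal B}$ is bounded away from zero.
\end{itemize}
Fix $\eta\in(0,1)$. Theorems \ref{thm:mix} and \ref{thm:acc} hold under (A1), (A2) and either one of the following settings.
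\begin{itemize}
\item[(I)] \emph{Arbitrary nodes.} The $\delta$-balls around the nodes lie in $\mathcal S$. Put $p_*=p\,m^{-1/p}$ and $b=2$.
\item[(II)] \emph{Independent nodes.} The set $\mathcal S$ is fixed and convex. The nodes are independent draws from a density $q$ whose logarithm is $L$-Lipschitz on the closed $\delta$-neighborhood of $\mathcal S$. Put $p_*=p$ and $b=3/\eta$. The conclusions hold on a single event of probability at least $1-\eta$ over the nodes.
\end{itemize}
Setting (I) is the one used in the proof of DB, where every point within $\delta$ of a node is taken to lie in $\mathcal B$. In both settings the cells are convex. When $\Lambda<p_*$, define
\begin{equation}\label{eq:J}
s^2=\frac{\Lambda^2}{p_*-\Lambda},\qquad J(\zeta)=20s^2+7s\sqrt{\log(b/\zeta)}\quad(0<\zeta\le1).
\end{equation}

\subsection{Accelerated Mixing}

Theorem 2 of DB compares the conductances of $\mathcal R$ and $\mathcal K$ qualitatively. The following bound is quantitative, and it holds however slowly $\mathcal K$ mixes.

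\begin{theorem}\label{thm:mix}
Let $\Lambda<p_*$ and $\epsilon\in(0,1)$, and use the pilot walk. With probability at least $1-2\eta$ over the pilot points, there is a set $\mathcal G$ with $\pi(\mathcal G)\ge\mu_{\mathcal B}-\epsilon$ such that
\begin{equation}\label{eq:minor}
\mathcal Q(\theta,A)\ge\eta e^{-J(\eta\epsilon)}\,\pi(A\cap\mathcal G)
\end{equation}
for all $\theta\in\mathcal G$ and all measurable $A$. On this event, for every initial distribution $\pi^0\le M\pi$ and every $t$,
\[
\|\pi^0\mathcal R^t-\pi\|_{\rm TV}\le\exp\{-tw\eta e^{-J(\eta\epsilon)}/2\}+(M+1)(1-\mu_{\mathcal B}+\epsilon).
\]
\end{theorem}

\begin{remark}
For bounded $s$, the rate does not depend on $p$, on $m$, or on the number and separation of the modes. Some term in $1-\mu_{\mathcal B}$ is unavoidable, since nothing is assumed outside $\mathcal B$ and $\mathcal K$ may be the identity.
\end{remark}

\subsection{Scaling of Acceptance Rate in High Dimension}

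We now state the main result.

\begin{theorem}\label{thm:acc}
Let $P$ be any walk, and let $E$ be any symmetric set of pairs with $\alpha_0=\alpha_0(E)>0$.
\begin{itemize}
\item[(a)] If $\Lambda<p_*$, then
\[
\alpha_0\ \ge\ \alpha(E)\ \ge\ \alpha_0\exp\{-2J(\alpha_0)-J(\alpha_0)^{1/2}\}.
\]
\item[(b)] For every $\Lambda$,
\[
\alpha(E)\ge\alpha_0\exp[-\min\{2\Lambda,\ 4p\log(2+\Lambda/p)\}].
\]
\item[(c)] If $\Lambda<p_*$, the acceptance rate of the pilot walk, averaged over the pilot points, satisfies
\[
\E\alpha\ge\mu_{\mathcal B}\exp\{-4J(\mu_{\mathcal B})-2J(\mu_{\mathcal B})^{1/2}\}.
\]
\end{itemize}
\end{theorem}

To compare with \eqref{eq:db}, let $L=c_1p^\gamma$ and $\delta=c_2p^{-c_3}$ with $\gamma-c_3<1$. This is the range in which \eqref{eq:db} decays more slowly than $e^{-cp}$. Assume (II), or assume (I) with $\log m=O(p)$. The latter includes the sample sizes $m=(2p+1)^{O(p^{2c_3})}$, $c_3<1/2$, proposed by DB. Then $s^2=O\{p^{2(\gamma-c_3)-1}\}$, and for large $p$ part (c) gives
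\begin{equation}\label{eq:new}
\E\alpha\ge c\,\mu_{\mathcal B}\exp\{-C\,p^{2(\gamma-c_3)-1}\},
\end{equation}
with $c,C>0$ independent of $p$. The power of $p$ is smaller than in \eqref{eq:db} throughout the range. At $\gamma-c_3=1/2$ the rate stays bounded away from zero, and for $\gamma-c_3<1/2$ part (c) gives $\E\alpha/\mu_{\mathcal B}\to1$.

\begin{remark}
The constants $\kappa$, $c_4$ and $c_5$ do not appear in \eqref{eq:new}. The gain does not come from short moves, since the pilot proposal is independent of the current state. For the walk of DB, part (a) gives the same power of $p$, with the values of $\alpha_0$ in Section 2.2.
\end{remark}

\begin{remark}\label{rm:size}
Assumption (A2) is restrictive, both here and in DB. If (A1) holds on the balls of radius $2\delta$, dilating each $\delta$-ball by a factor of two shows that $\mu_{\mathcal B}\le m2^{-p}e^\Lambda$. When $\Lambda=o(p)$, a subexponential $m$ therefore suffices only for posteriors that fall off steeply outside $\mathcal B$. Setting (II) places no limit on $m$, so it also covers smooth posteriors. For example, $\pi=q=\mathrm N(0,I_p)$, $\mathcal S=\{\|\theta\|\le2\sqrt p\}$ and $\delta=1$ give $\Lambda=2\sqrt p+1$ and $s^2\to4$.
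\end{remark}

\subsection{Optimality of the Exponent}

Use Theorem \ref{thm:acc}(a) when $\Lambda\le p_*/2$, in which case $s^2\le2\mathcal E$. Otherwise use (b), whose exponent is then at most $4\mathcal E$. In setting (I), for $\alpha_0$ bounded away from zero, this gives
\[
\alpha(E)\ge\alpha_0\exp\{-O(1+\mathcal E)\}
\]
for all $p$, $m$ and $\Lambda$, with $\mathcal E$ as in \eqref{eq:E}. The next result shows that no other relaxation improves the order of this exponent, even if it depends on the current state and uses gradients.

\begin{theorem}\label{thm:opt}
There are absolute constants $c,C>0$ with the following property. For all $p\ge2$, $m\ge2$ and $L,\delta>0$, there are at most $m$ nodes, forming two congruent clusters, and a family of posteriors satisfying {\rm(A1)} and {\rm(I)} with $\mu_{\mathcal B}=1$, such that:
\begin{itemize}
\item[(a)] The values $\pi(\beta^j)$ and $\mu_j$ are the same for all members of the family, and are the same for a node and its twin in the other cluster.
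\item[(b)] Suppose that a randomized algorithm knows the family and queries the density, with any derivatives that exist, at no more than $T$ adaptively chosen points. Suppose that, for each member, it performs a transition leaving that member invariant. Then for some member, the stationary probability of changing cluster is at most $C(T+1)e^{-c\mathcal E}$, where $p_*=p\,m^{-1/p}$.
\end{itemize}
\end{theorem}

\begin{remark}
The walk that sends each node to its twin has $\alpha_0=1$, so Theorems \ref{thm:acc} and \ref{thm:opt} match on this family. In particular, the exponent $\Lambda$ in \eqref{eq:db} has the right order only when $p\,m^{-1/p}\lesssim\Lambda\lesssim p$. The algorithm in (b) receives all node values and cell masses free of charge, and any other preliminary evaluations count toward $T$.
\end{remark}

\section{Discussion}

We have measured cost in posterior evaluations. Drawing from a cell and, for a general walk, computing its volume do not involve the likelihood, but they can be expensive when many balls overlap. We have not analyzed that cost or run numerical experiments. The constants in \eqref{eq:J} are not optimized, and optimality is proved only for setting (I). Finally, Remark \ref{rm:size} shows that covering a smooth, full-dimensional posterior by small balls takes exponentially many samples. Guarantees with polynomially many samples for such posteriors will need assumptions other than (A1) and (A2).

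\appendix
\section{Proof of Theorems}

Write $f=\log\pi$. Let $\pi_j=\pi(\cdot\mid C_j)$, let $\rho_j$ be the uniform distribution on $C_j$, and let $\Ent$ denote differential entropy. We use four standard facts.
\begin{itemize}
\item (Brunn--Minkowski) For nonempty compact $A,A'\subset\R^p$, $\vol(A+A')^{1/p}\ge\vol(A)^{1/p}+\vol(A')^{1/p}$.
\item (McCann, 1997) Let $(X,Y)$ be the coupling of two bounded, compactly supported densities that minimizes $\E\|X-Y\|^2$. Then $(X+Y)/2$ has a density, and its entropy is at least $\{\Ent(X)+\Ent(Y)\}/2$.
\item (Donsker--Varadhan) For bounded $g$, $\int g\,d\nu\le\KL(\nu\,\|\,\nu')+\log\int e^g\,d\nu'$.
\item (Pinsker) $2\|\nu-\nu'\|_{\rm TV}^2\le\KL(\nu\,\|\,\nu')$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:rev}}

For $\theta\in C_j$ and $\theta'\in C_i$, the stationary density of an accepted move from $\theta$ to $\theta'$ is
\begin{equation}\label{eq:flow}
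\min\{\pi(\theta)P_{j,i}/v_i,\ \pi(\theta')P_{i,j}/v_j\}.
\end{equation}
This is symmetric in $(\theta,\theta')$, and the rest of $\pi(d\theta)\mathcal Q(\theta,d\theta')$ lies on the diagonal. \qed

\subsection{Two Lemmas}

In this subsection $\Lambda<p_*$ and $a=(p_*-\Lambda)/\delta$. The first lemma locates the thin shell.

\begin{lemma}\label{lem:shell}
There is an $(L/a)$-Lipschitz function $R:\mathcal S\to[0,\delta]$ such that
\[
\int_{\mathcal B}\exp(a|\Delta-R|/2)\,d\pi\le b.
\]
In setting {\rm(II)}, this holds with probability at least $1-\eta$ over the nodes.
\end{lemma}

\begin{proof}
\textbf{1) Arbitrary nodes.} Take $R\equiv\delta$. Let $B_t$ be the closed ball of radius $t$ about the origin. For $0<t<\delta$ and $z>0$, consider the compact set $A_z=\{\theta:\Delta(\theta)\le\delta-t,\ \pi(\theta)\ge z\}$. By (A1),
\[
A_z+B_t\subset\{\theta\in\mathcal B:\pi(\theta)\ge ze^{-Lt}\}.
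\]
In particular, $\vol(A_z+B_t)\le m\vol(B_\delta)=m(\delta/t)^p\vol(B_t)$. The Brunn--Minkowski inequality now gives
\[
\vol(A_z)\le\Big(1-\frac t{\delta m^{1/p}}\Big)^p\vol(A_z+B_t)
\le e^{-p_*t/\delta}\vol\{\theta\in\mathcal B:\pi(\theta)\ge ze^{-Lt}\}.
\]
Integrating over $z$ yields $\pi(\Delta\le\delta-t)\le e^{-at}\mu_{\mathcal B}$. Hence the integral in the lemma is at most $\mu_{\mathcal B}\{1+\int_0^\infty(a/2)e^{at/2}e^{-at}dt\}\le2$.

\textbf{2) Independent nodes.} For $\theta\in\mathcal S$ and $0\le x\le\delta$, the expected number of nodes within distance $x$ of $\theta$ is
\[
N_\theta(x)=mx^p\int_{B_1}q(\theta+xz)\,dz.
\]
Let $0<x\le x'\le\delta$ and $\theta,\theta'\in\mathcal S$. The Lipschitz property of $\log q$ and the inequality $\log(x'/x)\ge(x'-x)/\delta$ give
\begin{equation}\label{eq:N}
N_\theta(x)\le e^{-a(x'-x)}N_\theta(x'),\qquad N_{\theta'}(x)\le e^{L\|\theta-\theta'\|}N_\theta(x).
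\end{equation}
Let $R(\theta)$ be the largest $x\in[0,\delta]$ with $N_\theta(x)\le1$. If $t=L\|\theta-\theta'\|/a<R(\theta)$, then \eqref{eq:N} gives $N_{\theta'}\{R(\theta)-t\}\le1$. So $R(\theta')\ge R(\theta)-t$ in all cases, and $R$ is $(L/a)$-Lipschitz.

Fix $\theta\in\mathcal S$ and $t>0$. A union bound and \eqref{eq:N} give $\pr\{\Delta(\theta)<R(\theta)-t\}\le e^{-at}$. The event $R(\theta)+t<\Delta(\theta)\le\delta$ is possible only if $R(\theta)+t<\delta$. In that case $N_\theta\{R(\theta)\}=1$ by continuity, and the event has probability at most
\[
\exp[-N_\theta\{R(\theta)+t\}]\le\exp(-e^{at})\le e^{-at}.
\]
Therefore
\[
\E\big[1\{\Delta(\theta)\le\delta\}\,e^{a|\Delta(\theta)-R(\theta)|/2}\big]\le1+\int_0^\infty(a/2)e^{at/2}\,2e^{-at}dt=3.
\]
Integrate against $\pi$ over $\mathcal S$ and apply Markov's inequality.
\end{proof}

From now on, the nodes are fixed and satisfy the conclusion of Lemma \ref{lem:shell}. The second lemma turns the thin shell into a bound on the fluctuation of $f$ within cells.

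\begin{lemma}\label{lem:fluct}
Let $X\sim\pi$. Given $X\in C_j$, let $Y\sim\rho_j$, independently of the position of $X$ in $C_j$. Let $H\subset\{X\in\mathcal B\}$ be an event of probability $\zeta>0$, possibly involving further randomness. Then
\[
\E\{f(X)-f(Y)\mid H\}\le J(\zeta).
\]
\end{lemma}

\begin{proof}
Fix $j$ such that $H_j=H\cap\{X\in C_j\}$ has probability $\zeta_j>0$. Put
\[
k=\log(\mu_j/\zeta_j)\ge0,\qquad b_j=\int_{C_j}e^{a|\Delta-R|/2}d\pi\ge\mu_j.
\]
Given $H_j$, the laws of $X$ and $Y$ are bounded by $e^k\pi_j$ and $e^k\rho_j$. Let $(X',Y')$ be the optimal quadratic coupling of these two conditional laws. Put $W^2=\E\|X'-Y'\|^2$ and $V=(X'+Y')/2$. By convexity, $V\in C_j$. By (A1),
\begin{equation}\label{eq:LW}
\E\{f(X)-f(Y)\mid H_j\}=\E\{f(X')-f(Y')\}\le LW.
\end{equation}

\textbf{1) Relative entropies.} For a random point $Z$ of $C_j$, let $K(Z)=-\Ent(Z)-\E f(Z)+\log\mu_j$ be its relative entropy with respect to $\pi_j$. The uniform distribution maximizes entropy on $C_j$, so
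\[
\Ent(Y')\ge\log v_j-k\ge\Ent(X')-k.
\]
McCann's theorem then gives $\Ent(V)\ge\Ent(X')-k/2$. Together with (A1), these imply
\begin{equation}\label{eq:K}
K(X')\le k,\qquad K(Y')\le2k+LW,\qquad K(V)\le\tfrac32k+\tfrac12LW.
\end{equation}

\textbf{2) Distance from the shell.} Put $\sigma^2=4\delta/a$ and $\xi=\Delta^2-R^2$. Since $\Delta$ and $R$ are at most $\delta$ on $C_j$, we have $|\xi|/\sigma^2\le a|\Delta-R|/2$. By the Donsker--Varadhan inequality,
\begin{equation}\label{eq:dv}
\E|\xi(Z)|\le\sigma^2\{K(Z)+\log(b_j/\mu_j)\},\qquad Z\in\{X',Y',V\}.
\end{equation}

\textbf{3) Midpoints move inward.} On $C_j$ we have $\Delta(\theta)=\|\theta-\beta^j\|$, so the parallelogram law reads
\[
\tfrac14\|X'-Y'\|^2=\tfrac12\Delta^2(X')+\tfrac12\Delta^2(Y')-\Delta^2(V).
\]
Substitute $\Delta^2=\xi+R^2$. The function $R^2$ has Lipschitz constant at most $2\delta L/a=L\sigma^2/2$, so its contribution is at most $L\sigma^2\|X'-Y'\|/4$. Taking expectations and using \eqref{eq:K} and \eqref{eq:dv},
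\[
\tfrac14W^2\le\sigma^2\{\tfrac54LW+3k+2\log(b_j/\mu_j)\}\le\sigma^2\{\tfrac54LW+3\log(b_j/\zeta_j)\}.
\]
Hence $W\le5L\sigma^2+\sigma\{12\log(b_j/\zeta_j)\}^{1/2}$. As $L^2\sigma^2=4s^2$,
\[
LW\le20s^2+7s\sqrt{\log(b_j/\zeta_j)}.
\]
Insert this in \eqref{eq:LW} and average over $j$ with weights $\zeta_j/\zeta$. The result follows because $\sqrt{\log x}$ is concave on $[1,\infty)$ and $\sum_jb_j\le b$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mix}}

Write $J=J(\eta\epsilon)$. Put $u(\theta)=\pi(\theta)/\pi(Y_j)$ for $\theta\in C_j$, and let $\mathcal G$ be the set of points in the cells with $u\le e^J$.

Take $X\sim\pi$ independent of the pilot points, $Y=Y_{\mathbb N(X)}$ and $H=\{X\in\mathcal B\setminus\mathcal G\}$. If $\pr(H)>\eta\epsilon$, then Lemma \ref{lem:fluct} would give $J<\E\{f(X)-f(Y)\mid H\}\le J$, a contradiction. Thus $\E\pi(\mathcal B\setminus\mathcal G)\le\eta\epsilon$. Also $\E\hat Z=\mu_{\mathcal B}\le1$. By Markov's inequality, with probability at least $1-2\eta$ we have both $\pi(\mathcal B\setminus\mathcal G)\le\epsilon$ and $\hat Z\le1/\eta$.

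The proposal density is $\pi(\theta')/\{\hat Zu(\theta')\}$. For $\theta,\theta'\in\mathcal G$, an accepted move from $\theta$ to $\theta'$ therefore has density
\[
\frac{\pi(\theta')}{\hat Z}\min\Big\{\frac1{u(\theta')},\frac1{u(\theta)}\Big\}\ge\eta e^{-J}\pi(\theta'),
\]
which proves \eqref{eq:minor}.

If $\pi(\mathcal G)<1/2$, the total variation bound is trivial because $M\ge1$. Otherwise, couple two $\mathcal R$-chains started from $\pi^0$ and $\pi$, keeping them together once they meet. By \eqref{eq:minor}, whenever both are in $\mathcal G$ they can be made to meet at the next step with probability at least $\lambda=w\eta e^{-J}/2$. Invariance gives $\pi^0\mathcal R^t\le M\pi$. So at any time, the probability that either chain is outside $\mathcal G$ is at most $\chi=(M+1)(1-\mu_{\mathcal B}+\epsilon)$. The probability $d_t$ that the chains differ at time $t$ thus obeys $d_{t+1}\le d_t-\lambda(d_t-\chi)$. Hence $d_t\le(1-\lambda)^t+\chi$. \qed

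\subsection{Proof of Theorem \ref{thm:acc}}

Let $U_j=v_j\pi(Y_j)/\mu_j$ with $Y_j\sim\rho_j$, so that $\E U_j=1$. Let $(U_j')$ be an independent copy of $(U_j)$, and put $c_{j,i}=\min(\mu_jP_{j,i},\mu_iP_{i,j})$. For a fixed $P$, integrating \eqref{eq:flow} gives
\[
\alpha(E)=\sum_{(j,i)\in E}\E\min(\mu_jP_{j,i}U_j,\ \mu_iP_{i,j}U_i').
\]
Consequently,
\begin{equation}\label{eq:sand}
\alpha_0\ge\alpha(E)\ge\sum_{(j,i)\in E}c_{j,i}\,\E\min(U_j,U_i').
\end{equation}

\textbf{Part (a).} Define
\[
D_j=\int f\,d\pi_j-\int f\,d\rho_j=\KL(\pi_j\,\|\,\rho_j)+\KL(\rho_j\,\|\,\pi_j),\qquad g_j=\E(-\log U_j)_+.
\]
Since $\E(\log U_j)_+\le\E(U_j-1)_+=\|\pi_j-\rho_j\|_{\rm TV}$, Pinsker's inequality gives
\begin{equation}\label{eq:g}
g_j=\KL(\rho_j\,\|\,\pi_j)+\E(\log U_j)_+\le D_j+\tfrac12D_j^{1/2}.
\end{equation}
By Jensen's inequality, $\E\min(U_j,U_i')\ge e^{-g_j-g_i}$. Put $\omega_j=\alpha_0^{-1}\sum_{i:(j,i)\in E}c_{j,i}$. Applying Jensen's inequality to \eqref{eq:sand}, and using the symmetry of $E$ and $c_{j,i}$, we get
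\[
\alpha(E)\ge\alpha_0\exp\Big(-2\sum_j\omega_jg_j\Big).
\]
Note that $\alpha_0\omega_j\le\mu_j$. Given $X\in C_j$, let $H$ occur when an independent coin with success probability $\alpha_0\omega_j/\mu_j$ succeeds. Then $\pr(H)=\alpha_0$, and Lemma \ref{lem:fluct} gives $\sum_j\omega_jD_j\le J(\alpha_0)$. The claim follows from \eqref{eq:g} and the concavity of the square root.

\textbf{Part (b).} For $\theta\in C_j$ and $0<t\le1$, the set $\theta+t(C_j-\theta)$ lies in $C_j$ and within distance $2\delta t$ of $\theta$. So $\mu_j\ge t^pv_j\pi(\theta)e^{-2\Lambda t}$, that is, $U_j\le t^{-p}e^{2\Lambda t}$. Since $\min(x,x')=xx'/\max(x,x')$, it follows that
\[
\E\min(U_j,U_i')\ge t^pe^{-2\Lambda t}\,\E(U_jU_i')=t^pe^{-2\Lambda t}.
\]
Take $t=1$ and $t=(2+\Lambda/p)^{-1}$ in \eqref{eq:sand}. For the second choice, $2\Lambda t\le2p\le3p\log(2+\Lambda/p)$.

\textbf{Part (c).} Now let $U_j$ be computed from the pilot points, so that $c_{j,i}=\mu_j\mu_i\min(U_j,U_i)/\hat Z$. Given the pilot, $\alpha\ge\sum_{j,i}c_{j,i}e^{-g_j-g_i}$ as in part (a). With $\omega_j=\mu_j/\mu_{\mathcal B}$, this reads
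\[
\alpha\ge\mu_{\mathcal B}\sum_{j,i}\omega_j\omega_i\exp\{\log\min(U_j,U_i)-\log(\hat Z/\mu_{\mathcal B})-g_j-g_i\}.
\]
We have $\E\log\min(U_j,U_i)\ge-g_j-g_i$, including when $i=j$, and $\E\log(\hat Z/\mu_{\mathcal B})\le0$. Jensen's inequality gives $\E\alpha\ge\mu_{\mathcal B}\exp(-4\sum_j\omega_jg_j)$. Conclude by \eqref{eq:g} and Lemma \ref{lem:fluct} with $H=\{X\in\mathcal B\}$. \qed

\subsection{Proof of Theorem \ref{thm:opt}}

We hide most of the posterior mass in a random direction, a standard device in oracle lower bounds. Rescale so that $\delta=1$ and $L=\Lambda$. We may assume $\Lambda\ge2$, since otherwise $\mathcal E<2$ and a flat density on two disjoint balls suffices.

\textbf{1) The family.} For an integer $2\le k\le p$, write $\theta=(x,z)\in\R^{p-k}\times\R^k$. Take at most $m/2$ nodes in the subspace $\{z=0\}$, and let $\mathcal D$ be the union of their unit balls. For $h>0$ and a unit vector $u\in\R^k$, put
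\[
f_u(\theta)=\Lambda(\langle u,z\rangle-h)_+,\qquad\theta\in\mathcal D.
\]
Call $\{\theta\in\mathcal D:\langle u,z\rangle\ge h\}$ the cap. The member indexed by $(u,u')$ has density proportional to $e^{f_u}$ on $\mathcal D$, to the translate of $e^{f_{u'}}$ on a translate of $\mathcal D$ at distance at least $1$ from $\mathcal D$, and to zero elsewhere. Since $0\le f_u\le\Lambda$, (A1) holds on the union of the two sets. Each cell is invariant under rotations of the $z$-coordinate of its cluster, which gives (a).

Let $Z$ be the average of $e^{f_u}$ over $\mathcal D$. Draw $u,u'$ independently and uniformly from the unit sphere of $\R^k$, and put $\tau=\pr(u_1\ge h)$. We claim that the stationary probability of changing cluster, averaged over $(u,u')$, is at most
\begin{equation}\label{eq:switch}
1/Z+(T+1)\tau.
\end{equation}
By invariance, the new state lies outside both caps with probability at most $1/Z$. It remains to bound the probability of landing in the cap of the other cluster.

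By symmetry, suppose that the chain starts in the first cluster. The starting point and $u$ are then independent of $u'$. Run the algorithm with $f_{u'}$ replaced by zero, stopping it after $T$ queries if necessary. Its queries and output are independent of $u'$, so each lies in the second cap with probability at most $\tau$. If none does, the true run is identical. This proves \eqref{eq:switch}.

It now suffices to choose $k$, the nodes and $h$ so that $1/Z$ and $\tau$ are both $O(e^{-c\mathcal E})$.

\textbf{2) The case $\Lambda\le256p$.} Replacing $\Lambda$ by $\min(\Lambda,p)$ preserves (A1) and changes $\mathcal E$ by at most an absolute factor, so assume $\Lambda\le p$. Put
\[
k=\min\{p,\lceil\max(10p_*,\Lambda)\rceil\}.
\]
Then $\Lambda\le k\le11\max(p_*,\Lambda)$, and so $\Lambda^2/k\ge\mathcal E/11$.

If $k=p$, use a single node. Otherwise put $\ell=p/k$, so that $1<\ell\le m^{1/p}/10$. Use a maximal $\frac12$-separated subset of the ball of radius $\ell$ in $\R^{p-k}$. It has at most $(4\ell+1)^p\le(5\ell)^p\le m/2$ points. The section of $\mathcal D$ at $z$ lies in the ball of radius $\ell+1$, and it contains the ball of radius $\ell$ when $\|z\|\le\sqrt3/2$. For a uniform point of $\mathcal D$, therefore,
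\[
\pr(\|z\|\le1/8)\le(1+1/\ell)^p(4\sqrt3)^{-k}\le\{e/(4\sqrt3)\}^k\le1/2.
\]
The bound $1/2$ also holds when $k=p$. In both cases the direction of $z$ is uniform and independent of $\|z\|$.

The moments of the uniform distribution on the sphere give, for $\lambda>0$ and $\nu=\lambda^2/(2k)$,
\[
\E e^{\lambda u_1}=\sum_{n\ge0}\frac{\nu^n}{n!}\prod_{i=0}^{n-1}\Big(1+\frac{2i}k\Big)^{-1}.
\]
This is at most $e^\nu$, so Chernoff's bound gives $\tau\le e^{-kh^2/2}$. The product is at least $e^{-n(n-1)/k}$. Jensen's inequality for a Poisson variable with mean $\nu$ then gives $\E e^{\lambda u_1}\ge e^{\nu-\nu^2/k}\ge e^{\lambda^2/(4k)}$ for $\lambda\le k$. Since $\E e^{\lambda u_1}$ increases in $\lambda$,
\[
Z\ge\tfrac12e^{-\Lambda h}\,\E e^{\Lambda u_1/8}\ge\tfrac12\exp\{-\Lambda h+\Lambda^2/(256k)\}.
\]
With $h=\Lambda/(512k)$, we obtain $1/Z\le2\exp\{-\Lambda^2/(512k)\}$ and $\tau\le\exp\{-\Lambda^2/(2^{19}k)\}$, as required.

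\textbf{3) The case $\Lambda>256p$.} Use $k=p$ and a single node. Put $\epsilon=(p/\Lambda)^{1/2}<1/16$ and $h=1-2\epsilon$. The part of the unit ball with $\langle u,z\rangle\ge1-\epsilon$ contains a ball of radius $\epsilon/2$, so
\[
Z\ge(\epsilon/2)^pe^{\Lambda\epsilon}=\{(\epsilon/2)e^{1/\epsilon}\}^p\ge\epsilon^{-p}.
\]
The density of $u_1$ is proportional to $(1-t^2)^{(p-3)/2}$. Using $\E(u_1)_+\le1/2\le h$,
\[
\tau\le\frac{\E\{u_1\,1(u_1\ge h)\}}h=\frac{\E(u_1)_+}h(1-h^2)^{(p-1)/2}\le(4\epsilon)^{p/4}\le\epsilon^{p/8}.
\]
Finally, $p\log(1/\epsilon)\ge(p/4)\log(2+\Lambda/p)\ge\mathcal E/4$. \qed

\end{document}
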